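# Prize-Collecting Median with Almost Logarithmically Many Colors: An Approximation Scheme for Minor-Free and Doubling Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the *prize-collecting $\tau$-color median* problem, the facilities come in $\tau$ colors and each color has a budget. Each client pays the smaller of its penalty and its distance to an opened facility. Zhang, Guo, and Huang gave a $(4\tau+1+\epsilon)$-approximation for general metrics, in polynomial time when $\tau$ is a constant. We consider edge-weighted graphs that exclude a fixed minor, and metrics of bounded doubling dimension. There we remove $\tau$ from both the ratio and the exponent of the input size $n$. We give a randomized $(1+\epsilon)$-approximation that violates no budget and runs in time $f(\epsilon)\,\tau^{O(\tau)}n^{O(1)}$. This is polynomial for up to $O(\log n/\log\log n)$ colors. Under Gap-ETH, the factor $\tau^{O(\tau)}$ cannot be improved to $2^{o(\tau)}$, even on paths. The algorithm counts the opened facilities only approximately, along the cuts of a spanning tree of the colors, and then restores all budgets at negligible cost.

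**Keywords:** Clustering · Approximation scheme · Parameterized algorithms

## 1 Introduction

The $k$-median problem asks for $k$ facilities that minimize the total distance from the clients to the opened facilities. When the facilities have several types, such as the servers of a content distribution network, each type has its own budget. Two types give the *red-blue median* problem of Hajiaghayi *et al.* [18], for which Friggstad and Zhang [15] obtained a $(5+\epsilon)$-approximation by local search. An arbitrary number of types gives the *$\tau$-color median* problem. It is a special case of *matroid median* [22], which has a $(7.081+\epsilon)$-approximation [23]. The ratio for matroid median drops to $1+2/e+\epsilon$ if the running time may grow arbitrarily with the number of opened facilities [31].

In the *prize-collecting* version, a noisy client may be discarded for a penalty. Swamy [29] gave a 24-approximation for this version. Zhang, Guo, and Huang [30] proved that local search with $2\tau$ swaps per color is a $(4\tau+1+\epsilon)$-approximation. Their algorithm takes time $n^{O(\tau^2)}$, so every additional color worsens both the ratio and the degree of the polynomial.

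We ask how much the colors really cost. General metrics obscure this question, since one color is already hard to approximate within a factor below $1+2/e$ [20]. In minor-free graphs, which include planar networks, and in doubling metrics, one color admits approximation schemes [5, 6]. How many colors can be added before such schemes cease to exist? To our knowledge, no polynomial-time scheme has been published even for two colors in planar graphs. Nor do we know of a scheme that is fixed-parameter tractable in $\tau$, even on trees. The usual approaches meet the following obstacles.

1). Local search gives the scheme of [6], but it fails for two colors on a tree. Take two stars with $m$ leaves each, with edges of length 2 in the first and 1 in the second. Join the centers by an edge of length 4. Put a blue facility at each center, and a red facility and a client at each leaf. Allow one blue and $m$ red facilities. Opening the first center and the second star's leaves costs $2m$, while the opposite choice costs $m$. Now move $q\le m/2$ red facilities to the first star. The cost is at least $2(m-q)+2q$ if the blue facility stays, and at least $4(m-q)$ if it moves. Neither is an improvement.

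2). Embeddings into graphs of small treewidth give quasi-polynomial schemes for median problems [7]. The treewidth has recently been reduced to $O(\log n/\epsilon)$ [25]. However, the usual dynamic program has $(\log n/\epsilon)^{O(w)}$ states at treewidth $w$, which is still superpolynomial.

3). Even on a tree, a dynamic program that counts the opened facilities of every color has $n^{\Theta(\tau)}$ states. Rounding the counters, as Lampis [24] does for other problems, meets the budgets only approximately. Closing a single surplus facility can raise the cost by an unbounded factor.

### 1.1 Our Results

Throughout, $\mathcal M$ is one of two fixed classes:

- the shortest-path metrics of connected graphs with positive edge lengths that exclude a fixed minor $H$, where the graph is given;
- the metrics whose doubling dimension is at most a fixed constant.

Let $n$ be the total number of points, clients, and facilities.

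**Theorem 1.** *For every $\epsilon\in(0,1)$, there is a randomized algorithm for prize-collecting $\tau$-color median on $\mathcal M$ that runs in time $f(\epsilon)\,\tau^{O(\tau)}n^{O(1)}$. It always respects all budgets, and with probability at least $1/2$ its cost is at most $1+\epsilon$ times the optimum. The function $f$ and the hidden constants depend only on $\mathcal M$. The same holds for submodular budgets on groups of colors (Definition 1).*

The number of opened facilities is not a parameter here, and may be linear in $n$. Theorem 1 gives a polynomial-time approximation scheme whenever $\tau=O(\log n/\log\log n)$. Submodular budgets include a lower and an upper quota for each color together with a total budget, as in fair range clustering [19].

The next theorem shows that the dependence on $\tau$ is nearly optimal, and that approximation is needed to achieve it.

**Theorem 2.** *The following hold with one budget per color and without penalties.*

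(i) *Under randomized Gap-ETH, there is an $\epsilon_0>0$ such that no $(1+\epsilon_0)$-approximation runs in time $2^{o(\tau)}n^{O(1)}$, even on paths.*

(ii) *Finding an optimal solution is W[1]-hard with parameter $\tau$, even on trees.*

After padding the path with unused vertices, part (i) excludes a polynomial-time scheme for $\omega(\log n)$ colors. Under Gap-ETH, the largest tractable number of colors is thus determined up to a factor $O(\log\log n)$. We do not close this gap, we do not optimize the rapidly growing function $f$, and we claim no new ratio for general metrics.

### 1.2 Our Techniques

The main step is the treatment of the budgets (Sect. 3). We compute a rough feasible solution $A$ and, in the analysis, pair its facilities with those of an optimal solution $O$. As in [18, 30], the swap pairs define a graph on the colors. We use the *multiplicities* of its edges. If $\mu$ pairs join two colors, then about $\delta\mu$ units of budget can be moved between these colors at a relative cost of $O(\delta)$. This slack may be huge for some pairs of colors and zero for others, so approximate counts of single colors are not enough.

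We therefore guess a maximum spanning tree of the color graph. For each of its $\tau$ cuts, we record how a partial solution differs from $A$, rounded geometrically as in [24]. The error on a cut is a small fraction of the number of pairs that cross it, and the pairs on the tree edge alone can absorb it. Maximum spanning trees are used in a similar way to route residual demands in flow algorithms [28]. The repair itself is an integral linear program of the kind used in [22].

The second step replaces the objective by an upper bound that a dynamic program can evaluate with constantly many states (Sect. 4). We split the distances into randomly shifted bands, an idea used for facility location in [8]. Within a band we use an additive embedding in the spirit of [14], built from padded partitions and a theorem of Dvořák and Sereni [13]. A client that is cut by a partition is charged through a random nearby client, chosen by the pivot rule of [2]. No facility is opened for this purpose, so the construction does not depend on the colors.

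## 2 Preliminaries

Clients $\mathcal C$ and facilities $\mathcal F$ are located at points of a finite metric space $(V,d)$, and several may share a point. The facilities are partitioned into nonempty colors $\mathcal F^1,\dots,\mathcal F^\tau$. For $U\subseteq\{1,\dots,\tau\}$, let $\mathcal F^U=\bigcup_{t\in U}\mathcal F^t$.

**Definition 1 (prize-collecting $\tau$-color median).** *We are given penalties $p(j)\in[0,\infty]$, and an oracle for a monotone, submodular, integer-valued function $k$ on sets of colors with $k(\emptyset)=0$. A set $S\subseteq\mathcal F$ is feasible if $|S\cap\mathcal F^U|\le k(U)$ for all $U$. The goal is to find a feasible $S$ minimizing*
$$\Phi(S)=\sum_{j\in\mathcal C}\Phi_j(S),\qquad \Phi_j(S)=\min\{d(j,S),p(j)\}.$$

The problem of [30] is the case $k(U)=\sum_{t\in U}k_t$. For satisfiable quotas $l_t\le|S\cap\mathcal F^t|\le u_t$ and $|S|\le K$, take
$$k(U)=\sum_{t\in U}l_t+\min\Big\{\sum_{t\in U}(u_t-l_t),\ K-\sum_{t=1}^\tau l_t\Big\}.$$
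A set is feasible for this $k$ exactly when it can be extended to a set meeting the quotas, and extending it does not increase $\Phi$.

We assume that the optimal cost $OPT$ is finite, and we suppress factors polynomial in the bit length of the input. We write $[\cdot]$ for an indicator, $\mathbf 1_S$ for an incidence vector, $x^+=\max\{x,0\}$, and $z(X)=\sum_{i\in X}z_i$.

**Definition 2 (model).** *A model of an instance consists of the following.*

- *A rooted tree $T$ with at most two children per node. The facilities are placed at distinct leaves, and other leaves are allowed. Let $\mathcal F_v$ be the set of facilities in the subtree of $v$.*
- *For each node $v$, a set of labels and a table $\psi_v$. The table assigns a value in $[0,\infty]$ to each choice of labels for $v$ and its children. The label of a facility specifies whether it is open. Let $\Psi(S)$ be the minimum of $\sum_v\psi_v$ over the labelings that open exactly $S$. We require $\Psi(S)\ge\Phi(S)$ for all $S\subseteq\mathcal F$.*
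- *For each client $j$, a function $\Gamma_j(S)=w_j+\sum_v w_{jv}[S\cap\mathcal F_v=\emptyset]$ with nonnegative coefficients. We require $\Gamma_j(S)\ge\Phi_j(S)$ for all $S\subseteq\mathcal F$.*

*The height of the model is that of $T$, and its width is the largest number of labels of a node. We put $\Gamma=\sum_j\Gamma_j$ and $w_v=\sum_jw_{jv}$.*

The function $\Psi$ will be an accurate bound. The function $\Gamma$ will be a crude bound that is easy to optimize under the budgets.

**Theorem 3.** *For every $\epsilon\in(0,1/4]$ there is a constant $c=c(\epsilon,\mathcal M)\ge1$ with the following property. Given an instance on $\mathcal M$ whose penalties are at most $p_{\max}$, where $p_{\max}\ge2$, one can sample in time $c\,(n\log p_{\max})^{O(1)}$ a model of width at most $c$ and height at most $c\log n\log p_{\max}$. For every fixed $O\subseteq\mathcal F$, it satisfies*
$$\mathbb E\,\Psi(O)\le(1+57\epsilon)\Phi(O)+cn,\qquad \mathbb E\,\Gamma(O)\le c\,(\Phi(O)+n).$$

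Theorem 3 is proved in Sect. 4. Until then, fix a model, and let
$$\mathcal Q=\{z\in[0,1]^{\mathcal F}: z(\mathcal F^U)\le k(U)\text{ for all }U\}.$$

**Lemma 1.** *Consider the sum of an affine function of $z$ and a nonnegative combination of the terms $(1-z(\mathcal F_v))^+$. Its minimum over $\mathcal Q$ is attained at the incidence vector of a feasible set, which can be found in time $2^{O(\tau)}(n|T|)^{O(1)}$.*

*Proof.* Find a minimizer $z^*$ by linear programming. Add to $\mathcal Q$ the constraints $\lfloor z^*(\mathcal F_v)\rfloor\le z(\mathcal F_v)\le\lceil z^*(\mathcal F_v)\rceil$ for all $v$. The objective is affine on the resulting polytope, so we can find an optimal vertex.

By submodularity, the sets $U$ that are tight at this vertex are closed under union and intersection. By standard uncrossing, their constraints are spanned by those of a chain. The vertex is therefore determined by equations with integer right-hand sides on two laminar families: the chain, and the sets $\mathcal F_v$, which include the singletons. The incidence matrix of a union of two laminar families is totally unimodular [27, Chap. 41]. Hence the vertex is integral. □

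Our algorithm uses a parameter $\delta\in(0,1]$ and an upper bound $h\ge1$ on the height. It has three ingredients.

*Entries.* Add to each label a bit stating whether $\mathcal F_v$ contains an open facility. The tables can enforce these bits and include the terms of $\delta\Gamma$. They then represent $\Psi+\delta\Gamma$, with twice the width. An *entry* at $v$ is a labeling of the subtree of $v$. Its *value* is the sum of the new tables over this subtree.

*Signatures.* Let $Y$ be a spanning tree on the vertices $\{0,1,\dots,\tau\}$. For an edge $e\in Y$, let $U_e$ be the component of $Y-e$ that avoids $0$. For $X\subseteq\mathcal F_v$, define
$$\mathrm{dev}_e(v,X)=|X\cap\mathcal F^{U_e}|-|A\cap\mathcal F_v\cap\mathcal F^{U_e}|,$$
where $A$ is the set computed in step 1 below. Let $\theta=\delta/(8\tau^2h)$. The *bucket* of a nonzero integer $x$ is the pair consisting of its sign and $\lfloor\log_{1+\theta}|x|\rfloor$. Zero has its own bucket. The *signature* of an entry at $v$ that opens $X$ consists of the label of $v$ and the buckets of the $\tau$ numbers $\mathrm{dev}_e(v,X)$.

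*Repair.* For a nonempty set $S$, feasible or not, let $s_j$ be a nearest facility to $j$ in $S$. Define
$$\mathrm{Rep}_S(z)=\sum_{j\in\mathcal C}\Gamma_j(S)(1-z_{s_j})+\sum_{v:\,S\cap\mathcal F_v\ne\emptyset}w_v(1-z(\mathcal F_v))^+ ,$$
and put $\mathrm{Rep}_\emptyset=0$.

**Algorithm 1: Approximate counting followed by repair**

**Input:** An instance, a model, and $\delta\in(0,1]$.
**Output:** A feasible solution.

1. Compute a feasible set $A$ minimizing $\Gamma$, using Lemma 1.
2. For each spanning tree $Y$ on $\{0,\dots,\tau\}$, perform steps 3 and 4.
3. Process $T$ bottom-up. At a node $v$, form all entries that combine a label of $v$ with one stored entry of each child. For each signature, store one entry of least value.
4. For each entry stored at the root, let $S$ be the set it opens. Compute a feasible minimizer of $\mathrm{Rep}_S$, using Lemma 1.
5. Among all sets computed in step 4, return one that minimizes $\Phi$.

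**Theorem 4.** *Given a model of width $\omega$ and height at most $h$, Algorithm 1 runs in time $(2\tau h\log n/\delta)^{O(\tau)}(\omega n|T|)^{O(1)}$. For every feasible $O$, its output costs at most $\Psi(O)+3\delta\,\Gamma(O)$.*

## 3 Analysis

Fix a feasible set $O$. By step 1, $\Gamma(A)\le\Gamma(O)$.

### 3.1 Swap Pairs and a Spanning Tree of the Colors

Call a node $v$ *mixed* if $\mathcal F_v$ meets both $A$ and $O$. Call it *minimal* if it is mixed and has no mixed proper descendant. The minimal nodes have disjoint subtrees, and every facility of $A\cap O$ is itself a minimal node.

At every other minimal node $v$, choose $i\in A\cap\mathcal F_v$ and $i'\in O\cap\mathcal F_v$, and form the *swap pair* $(i\mid i')$. Each remaining $i\in A\setminus O$ forms a pair $(i\mid\emptyset)$, and each remaining $i'\in O\setminus A$ forms a pair $(\emptyset\mid i')$. Let $\mathbb A$ be the set of all these pairs. Every facility in the symmetric difference of $A$ and $O$ lies in exactly one pair.

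Write $\alpha=(\alpha_{out}\mid\alpha_{in})$ for a pair. For $x\in[0,1]^{\mathbb A}$, define
$$y(x)=\mathbf 1_A+\sum_{\alpha\in\mathbb A}x_\alpha(\mathbf 1_{\alpha_{in}}-\mathbf 1_{\alpha_{out}})\in[0,1]^{\mathcal F}.$$
This vector performs each pair $\alpha$ to the extent $x_\alpha$. It equals $\mathbf 1_O$ when all $x_\alpha=1$.

**Proposition 1.** *For every $x\in[0,1]^{\mathbb A}$, the vector $y=y(x)$ satisfies $\sum_vw_v(1-y(\mathcal F_v))^+\le2\Gamma(O)$.*

*Proof.* The subtree of a mixed node $v$ contains a minimal node, so $y(\mathcal F_v)\ge1$. For any other node, $w_v$ is paid in $\Gamma(A)$ or in $\Gamma(O)$. □

**Proposition 2.** *For every node $v$, at most one pair has one facility inside $\mathcal F_v$ and another outside.*

*Proof.* Such a pair was formed at a minimal node that is an ancestor of $v$. At most one ancestor of $v$ is minimal. □

Give the symbol $\emptyset$ the color $0$. For distinct $s,t\in\{0,\dots,\tau\}$, let $\mu_{st}$ be the number of pairs whose two colors are $s$ and $t$, in either order. From now on, $Y$ is a maximum-weight spanning tree of the complete graph with weights $\mu$. Edges of weight zero are allowed. Algorithm 1 tries this tree in step 2.

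A pair *crosses* $e\in Y$ if exactly one of its colors lies in $U_e$. Let $\chi_e(v)$ be the number of pairs that cross $e$ and have all their facilities in $\mathcal F_v$. The sum of $\chi_e$ over the children of $v$ is at most $\chi_e(v)$.

At most $\tau^2$ edges of the complete graph leave $U_e$. By the choice of $Y$, none is heavier than $e$. Hence
$$\chi_e(v)\le\tau^2\mu_e. \tag{1}$$
A pair inside $\mathcal F_v$ contributes $\pm1$ to $\mathrm{dev}_e(v,O\cap\mathcal F_v)$ if it crosses $e$, and $0$ otherwise. Proposition 2 then gives
$$|\mathrm{dev}_e(v,O\cap\mathcal F_v)|\le\chi_e(v)+1. \tag{2}$$

### 3.2 An Upper Bound on the Counting Error

**Lemma 2.** *Some entry stored at the root opens a set $S$ with $\Psi(S)+\delta\Gamma(S)\le\Psi(O)+\delta\Gamma(O)$ and*
$$\big|\,|S\cap\mathcal F^{U_e}|-|O\cap\mathcal F^{U_e}|\,\big|\le\delta\mu_e/2\qquad\text{for all }e\in Y. \tag{3}$$

*Proof.* If integers $x$ and $x'$ share a bucket, then $|x'-x|\le\theta|x|$. Since $\theta<1$, they are equal when $|x|\le1$. Thus
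$$|x'-x|\le2\theta(|x|-1)^+. \tag{4}$$

Fix a labeling that opens $O$ and has value $\Psi(O)+\delta\Gamma(O)$. We claim that every node $v$ of height $i$ stores an entry with three properties. It agrees with the fixed labeling at $v$. Its value is at most that of the fixed labeling on the subtree of $v$. Finally, the set $X$ it opens satisfies
$$|\mathrm{dev}_e(v,X)-\mathrm{dev}_e(v,O\cap\mathcal F_v)|\le\big((1+2\theta)^i-1\big)\chi_e(v)\qquad\text{for all }e\in Y.$$

At a leaf, the label determines the entry, and the claim holds with $i=0$. At an internal node $v$, combine its fixed label with the entries that induction provides at the children. Let $X$ be the set opened by this combination. Deviations add over the children, so its error on $e$ is at most $((1+2\theta)^{i-1}-1)\chi_e(v)$. By (2),
$$|\mathrm{dev}_e(v,X)|\le(1+2\theta)^{i-1}\chi_e(v)+1.$$
The stored entry with the same signature has no larger value. By (4), its deviation differs from that of $X$ by at most $2\theta(1+2\theta)^{i-1}\chi_e(v)$. Adding the two errors proves the claim.

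Since $2\theta h\le1$, we have $(1+2\theta)^h-1\le4\theta h$. By (1), the error at the root is at most $4\theta h\tau^2\mu_e=\delta\mu_e/2$. □

### 3.3 The Cost of Restoring the Budgets

The set $S$ of Lemma 2 may exceed many budgets. Mixing it with a small amount of a suitable vector $y(x)$ removes all violations at once.

**Lemma 3.** *If $S$ satisfies (3), then $z=(1-\delta)\mathbf 1_S+\delta\,y(x)$ lies in $\mathcal Q$ for some $x\in[0,1]^{\mathbb A}$.*

*Proof.* Write $a_e=|A\cap\mathcal F^{U_e}|$, $o_e=|O\cap\mathcal F^{U_e}|$, and $\mathrm{err}_e=|S\cap\mathcal F^{U_e}|-o_e$.

Consider one of the $\mu_e$ pairs $\alpha$ whose colors are the endpoints of an edge $e\in Y$. It crosses $e$ and no other edge of $Y$. Let $\sigma_\alpha=1$ if the color of $\alpha_{in}$ lies in $U_e$, and $\sigma_\alpha=-1$ otherwise. Set
$$x_\alpha=\frac12-\sigma_\alpha\frac{(1-\delta)\,\mathrm{err}_e}{\delta\mu_e}.$$
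This lies in $[0,1]$ by (3). For all other pairs, set $x_\alpha=1/2$. Then $y=y(x)$ satisfies
$$y(\mathcal F^{U_e})=\frac{a_e+o_e}{2}-\frac{1-\delta}{\delta}\,\mathrm{err}_e$$
for every $e\in Y$. This includes the edges with $\mu_e=0$, for which (3) forces $\mathrm{err}_e=0$. Consequently,
$$z(\mathcal F^{U_e})=(1-\delta/2)\,o_e+(\delta/2)\,a_e.$$

Thus $z$ and $\bar z=(1-\delta/2)\mathbf 1_O+(\delta/2)\mathbf 1_A$ have the same sum on every set $\mathcal F^{U_e}$. Root $Y$ at $0$. The sets $U_e$ are then the subtrees of the colors, and each color equals its subtree minus the subtrees of its children. So $z$ and $\bar z$ have the same sum on every color. Since $\bar z\in\mathcal Q$ and $z\in[0,1]^{\mathcal F}$, we get $z\in\mathcal Q$. □

**Lemma 4.** *If $S$ satisfies (3) and $S'$ is a feasible minimizer of $\mathrm{Rep}_S$, then $\Phi(S')\le\Phi(S)+\delta\Gamma(S)+2\delta\Gamma(O)$.*

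*Proof.* This is immediate for $S=\emptyset$, so let $S\neq\emptyset$. If $s_j\in S'$, then $\Phi_j(S')\le\Phi_j(S)$. Otherwise we use
$$\Phi_j(S')\le\Gamma_j(S')\le\Gamma_j(S)+\sum_{v:\,S\cap\mathcal F_v\neq\emptyset}w_{jv}[S'\cap\mathcal F_v=\emptyset].$$
Summing over the clients gives $\Phi(S')\le\Phi(S)+\mathrm{Rep}_S(\mathbf 1_{S'})$.

Take $z$ and $y$ from Lemma 3. By Lemma 1, $\mathrm{Rep}_S(\mathbf 1_{S'})\le\mathrm{Rep}_S(z)$. We have $1-z_{s_j}\le\delta$ for every client. If $S$ meets $\mathcal F_v$, we also have $1-z(\mathcal F_v)\le\delta(1-y(\mathcal F_v))$. Proposition 1 now gives $\mathrm{Rep}_S(z)\le\delta\Gamma(S)+2\delta\Gamma(O)$. □

*Proof* [**of Theorem 4**]. Apply Lemma 4 to the set $S$ of Lemma 2. Since $\Phi(S)\le\Psi(S)$, the repaired set costs at most $\Psi(O)+3\delta\Gamma(O)$.

There are $(\tau+1)^{\tau-1}$ trees $Y$. A deviation lies in $[-n,n]$, so it has $O(\log n/\theta)$ possible buckets. Each node therefore stores at most $2\omega\cdot O(\log n/\theta)^\tau$ entries. Together with Lemma 1, this gives the running time. □

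## 4 Construction of the Model

In this section, a *constant* is a number that depends only on $\epsilon$ and $\mathcal M$. Balls are closed, and diameters are measured in $(V,d)$. We use two known results.

**Fact 1** ([1, 21] for minor-free graphs, [17] for doubling metrics)**.** *There is a $\beta=\beta(\mathcal M)\ge1$ such that, for every $\Delta>0$, one can sample in polynomial time a partition of $V$ into parts of diameter at most $\Delta$. Each ball of radius $\rho$ lies in a single part with probability at least $1-\beta\rho/\Delta$.*

**Fact 2** ([10], with the algorithm of [9])**.** *For every $H$ there is a $c_H$ such that, for every integer $s\ge2$, the vertices of an $H$-minor-free graph can be partitioned into $s$ classes so that deleting any one class leaves treewidth at most $c_Hs$. The partition is found in polynomial time, with an exponent independent of $s$.*

### 4.1 Hubs for a Bounded Range of Distances

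An *elimination forest* of a graph is a rooted forest on its vertices in which every edge of the graph joins a vertex to one of its ancestors. Every connected vertex set then contains an ancestor of all its other members. The *depth* of a forest is the largest number of nodes on a path from a root to a leaf. The next lemma is due to Dvořák and Sereni [13], following [12]. We include the argument because we need the sampling algorithm.

**Lemma 5.** *Given an $H$-minor-free graph $G$ and $q'\in(0,1)$, one can sample a vertex set $X$ and an elimination forest of $G-X$ such that each vertex lies in $X$ with probability at most $q'$. The depth is bounded by a function of $H$ and $q'$, and the running time is such a function times a polynomial.*

*Proof.* Apply Fact 2 with $s=\lceil2/q'\rceil$ and delete a random class. Complete the rest to a chordal graph with clique number at most $w=c_Hs+1$, using [3]. Let $s'=\lceil2w/q'\rceil$. We recurse on the clique number, and stop at edgeless graphs.

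Take the breadth-first layers of each connected component. We use two standard properties of chordal graphs. Each layer has a smaller clique number than the graph. The neighbors that a connected component of a layer has in the preceding layer form a clique.

Delete the layers in a random residue class modulo $s'$, and recurse on each component $K$ of each remaining layer. The surviving neighbors of $K$ in the preceding layer form a clique, so they lie on one root path of that layer's forest. If there are any, hang the trees of $K$ below the deepest of them. The result is an elimination forest.

Each level of the recursion multiplies the depth by at most $s'$ and deletes a vertex with probability at most $1/s'$. So the depth is at most $(s')^w$, and the deletion probability is at most $1/s+w/s'\le q'$. □

A *hub system* is a rooted forest in which each node $x$ has a point $\mathrm{hub}(x)\in V$, and each point $u\in V$ has a node $\mathrm{home}(u)$. A node is *above* $u$ if it is $\mathrm{home}(u)$ or one of its ancestors. The system *serves* $(u,u')$ with error $\eta$ if some node $x$ above both points satisfies
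$$d(u,\mathrm{hub}(x))+d(\mathrm{hub}(x),u')\le d(u,u')+\eta.$$

**Lemma 6.** *Let $M\ge\eta>0$ and $q\in(0,1)$. One can sample a hub system with at most $n$ nodes that serves each fixed pair at distance at most $M$, with error $\eta$, with probability at least $1-q$. Its depth is bounded by a function of $M/\eta$, $q$, and $\mathcal M$, and the running time is such a function times a polynomial.*

*Proof.* For a doubling metric, apply Fact 1 with $\Delta=\beta M/q$. In each part, take a maximal set of points at pairwise distances greater than $\eta/2$. Its size is bounded by the doubling property. Arrange these hubs in a path, and let its bottom node be the home of all points of the part. With probability at least $1-q$, the points $u$ and $u'$ share a part. A hub within distance $\eta/2$ of $u$ then serves them.

For a minor-free graph, apply Fact 1 with $\Delta=\eta/2$, and split the parts into connected components. Contracting these components gives an $H$-minor-free graph. Apply Lemma 5 to it with $q'=q/(2N)$, where $N=1+4\beta M/(\eta q)$. Add the deleted components to the forest as isolated roots. The home of a point is its component, and the hub of a component is any of its points.

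Fix a shortest $u$–$u'$ path. The expected number of its edges that join different parts is at most $2\beta M/\eta$. By Markov's inequality, it meets at most $N$ components with probability at least $1-q/2$. Hence, with probability at least $1-q$, none of its components is deleted. They form a connected set, so one of them is above both $u$ and $u'$. Its hub is within distance $\eta/2$ of the path, so the pair is served. □

### 4.2 A Layered Structure of the Metric

Let $r_m=4^m$ for integers $m$, which we call *scales*. Let $\kappa=2+2\beta/\epsilon$, and let $g$ be the least integer with $4^g\ge9\kappa/\epsilon$. Define the constants
$$\gamma=4^g,\qquad L=\lceil\gamma/\epsilon\rceil,\qquad q=\frac{\epsilon}{(\gamma+2)4^L}.$$
Choose $m_0$ uniformly from $\{-L,\dots,-1\}$, and put $m_b=m_0+bL$ and $R_b=r_{m_b}$. Let $B$ be the least index with $R_B\ge p_{\max}$. For $1\le b\le B$, *band $b$* consists of the scales $m_{b-1}+g,\dots,m_b$.

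**Pivots.** Let $\mathcal C_m=\{j:p(j)>r_m\}$. Independently for each scale $m_0\le m\le m_B$, repeat the following until all clients of $\mathcal C_m$ are assigned. Choose a uniformly random unassigned client of $\mathcal C_m$ as a *pivot*. Assign to it all unassigned clients of $\mathcal C_m$ within distance $r_m/2$, including itself.

Let $\pi_m(j)$ be the pivot of $j$. The ball of radius $r_m/8$ around a pivot is its *guard*. Distinct guards of scale $m$ are at distance greater than $r_m/4$.

**Proposition 3.** *Every fixed function $\phi$ on $\mathcal C_m$ satisfies $\mathbb E\sum_{j\in\mathcal C_m}\phi(\pi_m(j))=\sum_{j\in\mathcal C_m}\phi(j)$.*

*Proof.* In any round where $j$ and $j'$ are both unassigned, they are equally likely to be chosen. Hence $\Pr[\pi_m(j)=j']=\Pr[\pi_m(j')=j]$. Summing over $j$ shows that the expected number of clients assigned to $j'$ is $1$. □

Next we build partitions $\mathcal P_0,\dots,\mathcal P_B$ of $V$, each refining the next. A client $j$ is *safe* in band $b$ if the ball of radius $R_b$ around $j$ lies in one part of $\mathcal P_b$.

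**Lemma 7.** *For every outcome of $m_0$ and the pivots, the partitions can be sampled so that the following hold.*

- *The parts of $\mathcal P_b$ have diameter at most $\kappa R_b$.*
- *Each guard of scale $m_0$ lies in one part of $\mathcal P_0$. Each guard whose scale is in band $b$ lies in one part of $\mathcal P_b$.*
- *Each client is unsafe in band $b$ with probability at most $\epsilon$.*

*Proof.* Let $\mathcal P_0$ consist of the guards of scale $m_0$ and the remaining singletons.

For $b\ge1$, start with the parts of $\mathcal P_{b-1}$ as blocks. Process the scales $m$ of band $b$ in increasing order. For each guard of scale $m$, merge all blocks that meet it. We show that the blocks have diameter at most $r_m/4$ before scale $m$ is processed. This holds initially, because $\kappa\le\gamma/4$. If it holds for $m$, then no block meets two guards of scale $m$. The merged blocks thus have diameter at most $3r_m/4\le r_{m+1}/4$. In particular, the final blocks have diameter at most $R_b$.

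Select one point in each final block, and apply Fact 1 with $\Delta=2\beta R_b/\epsilon$. Form $\mathcal P_b$ by uniting the blocks whose selected points share a part. The diameters are at most $\Delta+2R_b=\kappa R_b$. If $j$ is unsafe, then the sampled partition cuts the ball of radius $2R_b$ around $j$. This has probability at most $\epsilon$. □

For $j\in\mathcal C_{m_b}$, let $W_b(j)$ be the part of $\mathcal P_b$ that contains the guard of $\pi_{m_b}(j)$. Then
$$d(j,u)\le2\kappa R_b\qquad\text{for all }u\in W_b(j). \tag{5}$$

### 4.3 Two Upper Bounds on the Cost

Fix a band $b$. Call the parts of $\mathcal P_{b-1}$ its *atoms*, and choose a point $u_a$ in each atom $a$. Put $\eta_b=\kappa R_{b-1}$, so that
$$9\eta_b\le\epsilon\gamma R_{b-1}\le\epsilon R_b. \tag{6}$$
Using fresh randomness, sample a hub system by Lemma 6 with parameters $2R_b$, $\eta_b$, and $q$. Its depth is bounded by a constant.

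For a node $x$ of this system and an atom $a$, let $\ell(x,a)$ be $d(\mathrm{hub}(x),u_a)$ rounded up to a multiple of $\eta_b$. If this distance exceeds $3R_b$, let $\ell(x,a)=\infty$. Thus $\ell$ takes constantly many values. For $W\in\mathcal P_b$, define
$$\mathrm{near}(x,W,S)=\min\{\ell(x,a'): a'\subseteq W\text{ is an atom that meets }S,\ x\text{ is above }u_{a'}\},$$
where the minimum of an empty set is $\infty$.

For $j\in\mathcal C_{m_{b-1}}$, let $a=W_{b-1}(j)$, and let $W\in\mathcal P_b$ contain $a$. Define
$$D_b(j,S)=\begin{cases}3\eta_b&\text{if $S$ meets $a$,}\\ 3\eta_b+\min_{x\text{ above }u_a}\big(\ell(x,a)+\mathrm{near}(x,W,S)\big)&\text{otherwise.}\end{cases}$$
Atoms have diameter at most $\eta_b$. So (5) and the triangle inequality give $D_b(j,S)\ge d(j,S)$.

For a scale $m$ in band $b$ and $j\in\mathcal C_m$, let $\nu_m(j,S)=[D_b(\pi_m(j),S)>r_m/2]$. Since $d(j,\pi_m(j))\le r_m/2$,
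$$\Phi_j(S)>r_m\quad\Longrightarrow\quad j\in\mathcal C_m\ \text{ and }\ \nu_m(j,S)=1. \tag{7}$$

Let $I_b=[\gamma R_{b-1},R_b]$, and let $\lambda_b(x)$ be the length of $I_b\cap[0,x]$. With safety referring to band $b$, define
$$\begin{aligned}
\Psi_b^1(S)&=\sum_{j\in\mathcal C_{m_{b-1}}\text{ safe}}\lambda_b\big(\min\{D_b(j,S),p(j)\}\big),\\
\Psi_b^2(S)&=\sum_{m=m_{b-1}+g}^{m_b-1}\ \sum_{j\in\mathcal C_m\text{ unsafe}}3r_m\,\nu_m(j,S),\\
\Psi_b^3(S)&=\sum_{j\in\mathcal C_{m_b}}\gamma R_b\,\nu_{m_b}(j,S).
\end{aligned}$$
The functions of our model are
$$\Psi(S)=\gamma|\mathcal C|+\sum_{b=1}^B\big(\Psi_b^1(S)+\Psi_b^2(S)+\Psi_b^3(S)\big),$$
$$\Gamma_j(S)=2\kappa R_0+\sum_{1\le b\le B:\ j\in\mathcal C_{m_{b-1}}}2\kappa R_b\,[S\text{ misses }W_{b-1}(j)].$$

**Lemma 8.** *For every $S$, we have $\Psi(S)\ge\Phi(S)$ and $\Gamma_j(S)\ge\Phi_j(S)$.*

*Proof.* The interval $[0,\Phi_j(S)]$ is covered by $[0,\gamma R_0]$, the intervals $I_b$, and the intervals $[R_b,\gamma R_b]$, for $1\le b\le B$. We pay for its length piece by piece. The first piece has length at most $\gamma$. If $j$ is safe in band $b$, its term in $\Psi_b^1$ pays for the piece in $I_b$. If $j$ is unsafe, then by (7) its terms in $\Psi_b^2$ pay for every interval $[r_m,4r_m]\subseteq I_b$ with $\Phi_j(S)>r_m$. By (7) again, $\Psi_b^3$ pays for the piece in $[R_b,\gamma R_b]$.

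For the second inequality, suppose that $\Phi_j(S)>2\kappa R_0$. Choose $b\le B$ with $2\kappa R_{b-1}<\Phi_j(S)\le2\kappa R_b$. Then $j\in\mathcal C_{m_{b-1}}$, and $S$ misses $W_{b-1}(j)$ by (5). Hence $\Gamma_j(S)\ge2\kappa R_b$. □

**Lemma 9.** *These functions form a model whose width is bounded by a constant and whose height is at most a constant times $\log n\log p_{\max}$.*

*Proof.* Create a root, a leaf for each facility, and a *part node* $(b,W)$ for each $W\in\mathcal P_b$. For $b\ge1$, also create a *hub node* $(b,W,x)$ whenever $x$ is above $u_a$ for some atom $a\subseteq W$ of band $b$. Assign parents as follows.

- The parent of a facility is the node of its part in $\mathcal P_0$.
- For an atom $a\subseteq W\in\mathcal P_b$, the parent of $(b-1,a)$ is $(b,W,\mathrm{home}(u_a))$.
- The parent of $(b,W,x)$ is $(b,W,x')$ if $x$ has a parent $x'$ in the hub system, and $(b,W)$ otherwise.
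- The parent of $(B,W)$ is the root.

Connect each node to its children by a balanced binary tree. The resulting tree $T$ has the stated height, and its size is at most a constant times $nB$. Each $W_{b-1}(j)$ has a part node, so $\Gamma_j$ has the required form.

For a node $v$, walk upwards until the first part node strictly above $v$, or until the root. Let $\mathcal Z(v)$ be the set of hub nodes on this walk, including $v$ if it is one. Its size is bounded by a constant. The label of $v$ consists of a bit, and of two values $\mathrm{in}_v(Z)$ and $\mathrm{all}_v(Z)$ for each $Z=(b,W,x)\in\mathcal Z(v)$. These values range over the possible values of $\ell$, including $\infty$. The tables take the value $\infty$ unless the following rules hold.

- The bit of a facility states whether it is open. Every other bit is the disjunction of the children's bits.
- If $v=(b-1,a)$ is a part node, then $\mathrm{in}_v(Z)$ equals $\ell(x,a)$ when the bit of $v$ is set, and $\infty$ otherwise.
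- If $v$ is not a part node, then $\mathrm{in}_v(Z)$ is the minimum of the children's values $\mathrm{in}(Z)$, and $\mathrm{all}_v(Z)$ equals the value $\mathrm{all}(Z)$ of each child.
- If $v=Z$, then $\mathrm{all}_v(Z)=\mathrm{in}_v(Z)$.

Each $S$ has exactly one labeling that obeys these rules, and in it $\mathrm{all}_v(Z)=\mathrm{near}(x,W,S)$. So $D_b(j,S)$ is determined by the label of the node $(b-1,W_{b-1}(j))$. Every nonconstant summand of $\Psi$ depends on a single value $D_b(j,S)$, and we put it in the table of the corresponding node. The term $\gamma|\mathcal C|$ goes in the table of the root. □

### 4.4 The Expected Cost of a Fixed Solution

Fix $O\subseteq\mathcal F$. If $O\ne\emptyset$, let $o_j$ be a nearest facility to $j$ in $O$. Let $N_m$ be the number of clients $j\in\mathcal C_m$ with $d(j,O)>r_m/8$. Such a client has $r_m<8\Phi_j(O)$, so summing a geometric series gives
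$$\sum_m r_mN_m\le11\,\Phi(O). \tag{8}$$
If $O$ misses $W_b(j)$, then it misses the guard of $\pi_{m_b}(j)$. Thus
$$[O\text{ misses }W_b(j)]\le[d(\pi_{m_b}(j),O)>R_b/8]. \tag{9}$$

Consider a client $j\in\mathcal C_{m_{b-1}}$ with $d(j,O)\le R_b$. Let $a=W_{b-1}(j)$, and let $a'$ be the atom that contains $o_j$. By (5) and (6),
$$d(u_a,u_{a'})\le d(j,O)+3\eta_b\le2R_b.$$
Call $j$ *unlucky* in band $b$ if $O$ misses $a$ and the hub system does not serve $(u_a,u_{a'})$. All other clients, including those with $d(j,O)>R_b$, are *lucky*.

**Lemma 10.** *Let $j\in\mathcal C_{m_{b-1}}$ be lucky in band $b$, with $d(j,O)\le R_b$. If $o_j$ and $\pi_{m_{b-1}}(j)$ lie in the same part of $\mathcal P_b$, then $D_b(j,O)\le d(j,O)+9\eta_b$.*

*Proof.* This is clear if $O$ meets $a$. Otherwise some node $x$ above $u_a$ and $u_{a'}$ has a hub whose distances to these points sum to at most $d(j,O)+4\eta_b\le3R_b$. Both atoms lie in the same part of $\mathcal P_b$, so $x$ and $a'$ are available in the definition of $D_b$. Rounding adds at most $2\eta_b$, and the definition adds $3\eta_b$. □

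**Lemma 11.** *Condition on $m_0$. The expected number of clients that are unlucky in band $b$ is at most $qN_{m_{b-1}}$. For each scale $m$ in band $b$, the same bound holds for the expected number of clients $j\in\mathcal C_m$ whose pivot $\pi_m(j)$ is unlucky.*

*Proof.* For $j\in\mathcal C_{m_{b-1}}$, let $\phi(j)=[d(\pi_{m_{b-1}}(j),O)>R_{b-1}/8]$. Given the pivots and the partitions, Lemma 6 and (9) show that $j$ is unlucky with probability at most $q\phi(j)$. Proposition 3 gives $\mathbb E\sum_j\phi(j)=N_{m_{b-1}}$, which proves the first bound.

The pivots of scale $m$ are independent of $\phi$, and $\mathcal C_m\subseteq\mathcal C_{m_{b-1}}$. So Proposition 3 also gives $\mathbb E\sum_{j\in\mathcal C_m}\phi(\pi_m(j))\le N_{m_{b-1}}$. □

*Proof* [**of Theorem 3**]. By Lemmas 8 and 9 we have a model of the required width and height, and its construction takes the stated time. It remains to bound the expectations.

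Let $m$ be in band $b$, and let $j'$ be a lucky pivot of scale $m$ with $d(j',O)\le r_m/8$. Its guard contains both $o_{j'}$ and $\pi_{m_{b-1}}(j')$, and lies in one part of $\mathcal P_b$. By Lemma 10 and (6), $D_b(j',O)\le r_m/8+\epsilon r_m\le r_m/2$. Hence
$$\nu_m(j,O)\le[d(\pi_m(j),O)>r_m/8]+[\pi_m(j)\text{ is unlucky}]. \tag{10}$$
Substitute (10) into $\Psi_b^2$ and $\Psi_b^3$. The nonconstant terms then fall into four groups.

*Lucky clients in $\Psi_b^1$.* We claim that such a client $j$ contributes at most $\lambda_b((1+2\epsilon)\Phi_j(O))$. If $d(j,O)>R_b$, it contributes at most $\lambda_b(p(j))=\lambda_b(\Phi_j(O))$. Otherwise Lemma 10 applies, since $j$ is safe. The contribution is zero unless $D_b(j,O)>\gamma R_{b-1}$. In that case (6) gives $9\eta_b\le\epsilon D_b(j,O)$, so $D_b(j,O)\le(1+2\epsilon)d(j,O)$. This proves the claim. The intervals $I_b$ are disjoint, so this group totals at most $(1+2\epsilon)\Phi(O)$.

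*First terms of (10) in $\Psi_b^2$.* Given $m_0$ and the pivots, a client is unsafe with probability at most $\epsilon$. By Proposition 3 and (8), the expected total is at most $3\epsilon\sum_mr_mN_m\le33\epsilon\,\Phi(O)$.

*First terms of (10) in $\Psi_b^3$.* A fixed scale is one of the $m_b$ with probability at most $1/L$. The expected total is therefore at most $(\gamma/L)\sum_mr_mN_m\le11\epsilon\,\Phi(O)$.

*Unlucky clients and pivots.* An unlucky client contributes at most $R_b$ to $\Psi_b^1$. The coefficients $3r_m$ in $\Psi_b^2$ sum to at most $R_b$, and the coefficient in $\Psi_b^3$ is $\gamma R_b$. By Lemma 11 and (8), the expected total given $m_0$ is at most
$$\sum_b(\gamma+2)R_b\,qN_{m_{b-1}}=\epsilon\sum_bR_{b-1}N_{m_{b-1}}\le11\epsilon\,\Phi(O).$$

Adding the four groups gives $\mathbb E\,\Psi(O)\le(1+57\epsilon)\Phi(O)+\gamma n$. Finally, (9), Proposition 3, and (8) give $\mathbb E\,\Gamma(O)\le2\kappa n+22\kappa4^L\Phi(O)$. □

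### 4.5 The Approximation Guarantee

*Proof* [**of Theorem 1**]. It suffices to obtain the ratio $1+128\epsilon$ for $\epsilon<1/128$. Let $O$ be optimal.

Let $\mathcal V$ contain the number $1$ and all positive finite values among the penalties and the client–facility distances. We try every $\Lambda\in\mathcal V$ and return the cheapest solution found. For the analysis, take $\Lambda=\max_j\Phi_j(O)$ if $OPT>0$, and $\Lambda=\min\mathcal V$ otherwise. Then $OPT\le n\Lambda$.

Rescale the distances and penalties so that $\Lambda=cn/\epsilon$, with $c$ from Theorem 3. Cap the penalties at $p_{\max}=2n\Lambda$. This does not change the cost of $O$. Sample a model, and run Algorithm 1 with $\delta=\epsilon/c$.

By Theorem 4, the output is feasible and has capped cost at most $OPT+\xi$, where $\xi=\Psi(O)+3\delta\Gamma(O)-OPT\ge0$. By Theorem 3,
$$\mathbb E\,\xi\le57\epsilon\,OPT+\epsilon\Lambda+3\epsilon(OPT+n)\le64\epsilon\max\{OPT,\Lambda\}.$$
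With probability at least $1/2$, we have $\xi\le128\epsilon\max\{OPT,\Lambda\}$. The capped cost is then less than $p_{\max}$, so it equals the true cost. If $OPT>0$, then $\Lambda\le OPT$, and the cost is at most $(1+128\epsilon)OPT$. If $OPT=0$, the cost is less than $\Lambda$, and hence zero.

The height of the model is at most a constant times $\log^2n$. So the running time is $(c'\tau\ln n)^{O(\tau)}n^{O(1)}$ for a constant $c'$. For every positive integer $s$ we have $(\ln n)^s\le s!\,n$, and we also have $(c')^\tau\le\max\{\tau^\tau,(c')^{c'}\}$. The running time is therefore $f(\epsilon)\,\tau^{O(\tau)}n^{O(1)}$. □

## 5 Lower Bounds

Randomized Gap-ETH [11] asserts the following for some constant $\zeta>0$. Given a 3-CNF formula with $N$ variables and $O(N)$ clauses, no randomized $2^{o(N)}$-time algorithm distinguishes whether it is satisfiable or every assignment violates at least a $\zeta$-fraction of its clauses. Our first reduction is in the spirit of the hardness proof for matroid center on a line [4].

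*Proof* [**of Theorem 2(i)**]. By the linear-size reduction of [26], we may assume that every variable occurs a bounded number of times. Replace each variable by one copy per occurrence, and join the copies by a cycle of implications. An inconsistent cycle violates a clause, and making it consistent affects a bounded number of clauses. So satisfiability and a constant gap $\zeta'$ are preserved. Now each of the $N$ variables occurs exactly three times, with both signs. The number $\tau$ of clauses lies between $N$ and $3N$.

For each variable, create a path of five vertices with unit edges. Its second and fourth vertices are clients. The other three are facilities, one for each occurrence, with the minority sign in the middle. Join these paths into one path by edges of length 2. The color of a facility is its clause, and the budget of a clause is its length minus one.

If the formula is satisfiable, close one true occurrence in each clause and open everything else. The two neighbors of a client have opposite signs, so one of them is open. The cost is $2N$.

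Conversely, take a feasible solution of cost at most $(1+\epsilon_0)2N$. A client with both neighbors closed pays at least 3, so there are at most $\epsilon_0N$ such clients. For a variable with no such client, all closed occurrences have the same sign, and we make them true. Every clause has a closed occurrence. Hence at most $3\epsilon_0N\le3\epsilon_0\tau$ clauses are violated. For $\epsilon_0<\zeta'/3$, a $(1+\epsilon_0)$-approximation thus distinguishes the two cases. Since $n=O(N)$ and $\tau=O(N)$, the claim follows. □

*Proof* [**of Theorem 2(ii)**]. In *multidimensional relaxed subset sum*, we are given vectors $a^1,\dots,a^s\in\mathbb N^D$ and a target $b\in\mathbb N^D$ in unary, together with an integer $K$. The question is whether at most $K$ of the vectors have a sum that is at least $b$ in every coordinate. This problem is W[1]-hard with parameter $D+K$ [16]. We may assume that $\sum_ia^i\ge b$.

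For each vector $a^i$, create a star with unit edges. Its center is a facility of color $D+1$. For each $t\le D$, the star has $a^i_t$ leaves, each holding a client and a facility of color $t$. Join the centers in a path with unit edges. Color $D+1$ has budget $K$, and color $t\le D$ has budget $\sum_ia^i_t-b_t$.

A feasible solution closes at least $b_t$ leaves of color $t$. The client at a closed leaf pays 1 if its center is open, and at least 2 otherwise. So $OPT\le\sum_tb_t$ exactly when at most $K$ stars together contain at least $b_t$ leaves of every color $t$. Since $\tau\le D+1$, this is a parameterized reduction. □
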